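# Optimal Learning under S-Shaped Recovering Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker pulls up to $K$ of $N$ arms in each of $T$ periods. The mean reward of an arm is an unknown non-decreasing function of the time since its last pull. Simchi-Levi, Zheng and Zhu (2021) showed how to earn a $1-O(1/\sqrt K)$ fraction of a fluid upper bound with regret roughly $N\sqrt T$. They asked whether the regret can be lowered to $\widetilde O(\sqrt{NKT})$. We show that it can when the recovery functions are S-shaped, that is, convex and then concave with an unknown turning point. This non-parametric class contains concave recharging bandits and blocking bandits. We also remove the approximation ratio: a polynomial-time policy comes within $\widetilde O(\sqrt{NKT}+T)$ of the fluid bound itself, and both terms are necessary. Consequently, for $K\le N/4$ and $N/K\le T\le NK$, the minimax regret against the exact optimal schedule is $\widetilde\Theta(\sqrt{NKT})$, the same as for stationary arms. Both guarantees fail if the speed of recovery may peak twice.

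**Keywords:** recovering rewards, online learning, shape constraints, minimax regret

## 1. Introduction

Many selling and recommendation decisions depend on how recently an item was last shown. A live-streaming host who features $K$ products a day from a catalog of $N$ finds that a product sells poorly just after a promotion and recovers with rest. The host must choose both the products and their resting times, and usually has to learn the recovery curves from sales.

Simchi-Levi et al. (2021) formulated this problem for non-parametric recovery curves. Let $\mathrm{UB}$ be their fluid upper bound on the reward per period. Their learning policy earns at least
$$\gamma_K\,\mathrm{UB}\cdot T-\widetilde O\big(\max\{N,K^{3/4}N^{1/2}\}\sqrt T\big),\qquad \gamma_K=\max_{a\in\mathbb Z_+}\frac a{a+1}\cdot\frac K{K+a}.$$
For stationary arms the regret is only $\widetilde O(\sqrt{NKT})$, and they asked whether this rate is attainable under recovery. In effect, the question is whether learning a curve for each arm costs more than learning one number.

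There are three obstacles. First, the set of useful idle times is large, and a fixed grid on it adds a polynomial factor to the regret. Second, the arms compete for capacity. Testing a longer rest for one arm leaves slots empty unless other arms speed up, so the arms cannot be optimized separately. Third, a sample at idle time $d$ requires two pulls exactly $d$ periods apart, and such pairs must be packed without wasting capacity.

This paper overcomes the three obstacles when the speed of recovery first rises and then falls. The contributions are as follows.

1. **An Optimal Learning Guarantee.** A polynomial-time policy earns $\mathrm{UB}\cdot T-\widetilde O(\sqrt{NKT}+T)$ (Theorem 1). There is no approximation ratio and no dependence on the recovery times. Both loss terms are tight up to logarithmic factors (Proposition 1).

2. **An Answer to the $\sqrt{NKT}$ Question.** With a different scheduler, the same learner earns $\rho_K\mathrm{UB}\cdot T-\widetilde O(\sqrt{NKT})$ for all $N,K,T$, where $\rho_K=1-K^Ke^{-K}/K!>\gamma_K$ (Theorem 2). No policy has such a guarantee if the speed of recovery may peak twice (Proposition 2).

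3. **A Curvature-Driven Design.** The learner adds candidate idle times only where it has detected that a curve bends. We prove that all but polylogarithmically many of these additions can be charged to a small fraction of the regret already incurred.

### 1.1. Related Literature

**Bandits with Recovering Rewards:** Kleinberg and Immorlica (2018) study concave recovery with $K=1$. Their regret is measured against a $(1-\epsilon)$-approximation and deteriorates rapidly as $\epsilon\to0$. Basu et al. (2019) study step functions with known thresholds, and Pike-Burke and Grünewälder (2019) use Gaussian process priors and a lookahead benchmark. Besides Simchi-Levi et al. (2021), the closest work is Papadigenopoulos et al. (2022). They obtain the ratio $\rho_K$ and learn by an explore-then-commit rule that needs a known bound on the recovery times. Both of these papers allow all monotone curves, so our stronger guarantees concern a smaller class. Exact planning is NP-hard even for concave curves (Kleinberg and Mishra 2026).

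**Multi-armed Bandits:** We use optimism (Auer et al. 2002a, Kveton et al. 2015) inside a linear program, as Agrawal and Devanur (2014) do. Adaptive discretization goes back to Kleinberg et al. (2008). Agarwal et al. (2011) test a few equally spaced points to optimize a single convex function. Bounding regret by a fraction of itself is a familiar device (e.g., Zimmert and Seldin 2021). Our additions are a refinement rule that needs no knowledge of the price of capacity and its analysis for curves that are not concave. The lower bounds adapt constructions of Auer et al. (2002b) and Kleinberg and Leighton (2003).

**Periodic Scheduling:** Serving equal periods in rotation on one channel is standard in windows scheduling (Bar-Noy and Ladner 2003). Random offsets are used by Kleinberg and Immorlica (2018) and Papadigenopoulos et al. (2022), and our second scheduler follows the latter. Fetik (2026) studies how much additive slack in the periods one channel needs. Our schedulers must also keep a constant fraction of the planned gaps exact, because these gaps are the samples.

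## 2. Model and Assumptions

There are $N$ arms and a known horizon $T$. In each period at most $K\le N$ distinct arms are pulled. All arms count as pulled in period $0$. Pulling arm $i$ at *delay* $d$, that is, $d$ periods after its previous pull, gives an observed random reward with conditional mean $R_i(d)$ given the past.

**Assumption 1 (Monotonicity and Boundedness).** Rewards lie in $[0,1]$, and each $R_i$ is non-decreasing.

We extend $R_i$ to $[1,\infty)$ by linear interpolation.

**Assumption 2 (S-Shape).** For each $i$ there is an integer $\tau_i\ge1$ such that $R_i$ is convex on $[1,\tau_i]$ and concave on $[\tau_i,\infty)$.

Equivalently, the increments $R_i(d+1)-R_i(d)$ form a unimodal sequence. The learner knows neither $R_i$ nor $\tau_i$. Stationary arms, concave curves, logistic curves and step functions all qualify. So does $b+c\,\mathbb P(\xi\le d)$ with $b,c\ge 0$ and $b+c\le1$, where $\xi$ is the time a customer needs to regain interest and has any unimodal distribution. We assume neither smoothness nor a finite recovery time.

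## 3. Offline Planning Problem

### 3.1. Problem Statement

Let $\mathrm{OPT}$ be the largest expected reward of any schedule. The fluid bound of Simchi-Levi et al. (2021), in the linear form used by Papadigenopoulos et al. (2022), is
$$\mathrm{UB}=\sup_{x\ge0}\Big\{\sum_{i,d}R_i(d)x_{i,d}\ :\ \sum_{i,d}x_{i,d}\le K,\quad \sum_d d\,x_{i,d}\le1\ \ \forall i\Big\}.\tag{1}$$
Dividing the pull counts of a schedule by $T$ gives a feasible $x$. Hence $\mathrm{OPT}\le\mathrm{UB}\cdot T\le KT$.

If $T<16N/K$, then $KT\le4\sqrt{NKT}$ and our upper bounds hold for every policy. In Sections 3 and 4 we therefore assume $T\ge16N/K$. Set
$$L=\lceil10\log_2(2NT)\rceil,\qquad m=2^{11}L,$$
and let $\phi$ be the largest power of two not exceeding $\sqrt{NT/K}$. Then
$$4\le\phi\le T/4,\qquad K\phi\le\sqrt{NKT},\qquad NT/\phi\le2\sqrt{NKT}.\tag{2}$$
Time is divided into *phases* of $\phi$ periods.

**Definition 1 (Plan).** A plan is an array of real numbers $y_{i,d}\in\{0\}\cup[m,\infty)$, for $i\le N$ and $1\le d\le2\phi$, such that
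$$\sum_{i,d}y_{i,d}\le K\phi,\qquad \sum_d d\,y_{i,d}\le\phi\quad\forall i.\tag{3}$$
Write $\mathrm{val}(y)=\sum_{i,d}R_i(d)y_{i,d}$, and let $|y|$ be the number of nonzero entries. A schedule for one phase *samples* $y$ if, for every $(i,d)$, it pulls arm $i$ at delay exactly $d$ at least $y_{i,d}/16$ times.

### 3.2. Scheduling a Plan

The next two lemmas turn a plan into a feasible schedule for one phase. Both constructions take expected polynomial time, use no knowledge of the rewards, and work for arbitrary idle times at the start of the phase.

**Lemma 1 (Additive Scheduler).** *If $K\ge10L^2$, every plan $y$ can be turned into a schedule that samples $y$ and has expected reward at least $\mathrm{val}(y)-O(L^2\phi+L|y|)$.*

Groups of $d$ arms with delay $d$ fill a slot perfectly. Among the arms left over, about half by load keep their exact delays. The others rest one period longer on average, which lets them absorb congestion. The two halves then exchange roles.

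**Lemma 2 (Multiplicative Scheduler).** *For every $K$, every plan $y$ can be turned into a random schedule that samples $y$ with probability at least $1-|y|e^{-L}$ and has expected reward at least $\rho_K\,\mathrm{val}(y)-O(L|y|)$.*

## 4. The Online Learning Problem

### 4.1. Design Framework

**Estimates.** Let $n_i(d)$ be the number of recorded observations of arm $i$ at delay $d$, and let $\bar R_i(d)$ be their mean. Define the width and the index by
$$w_i(d)=\min\big\{1,\sqrt{L/n_i(d)}\big\},\qquad I_i(d)=\bar R_i(d)+55\,w_i(d).$$
If $n_i(d)=0$, set $\bar R_i(d)=0$ and $w_i(d)=1$.

**Cells and knots.** A *cell* is an interval $Q=[a,a+h]$, where $h$ is a power of two that divides $a$. Its *stencil* is
$$(s_0,s_1,s_2,s_3)=(a-h,\ a,\ a+h,\ a+2h).$$
Each arm starts with the *root* cells $[2h,3h]$ and $[3h,4h]$ for $h=1,2,4,\ldots,\phi/4$. These cover $[2,\phi]$. A cell with $h\ge2$ may be *split* into its two halves, and a cell that has not been split is a *leaf*.

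The *knots* of an arm are the stencil points of all its cells created so far. They are integers in $[1,2\phi]$. A split adds at most three knots, namely the midpoints of consecutive stencil points. Only knots appear in plans.

**Curvature.** For a cell $Q$ of arm $i$, put
$$\nu(Q)=\max_{j\in\{1,2\}}\big\{2R_i(s_j)-R_i(s_{j-1})-R_i(s_{j+1})\big\},\qquad w(Q)=\max_{0\le j\le 3} w_i(s_j).$$
Let $\bar\nu(Q)$ be the first expression with $\bar R_i$ in place of $R_i$.

---

**Algorithm 1: Curvature-Driven Learning**

**Input:** the scheduler of Lemma 1 or Lemma 2.

In each of the $\lfloor T/\phi\rfloor$ complete phases:

1. While some leaf $Q$ of length at least $2$ has $\bar\nu(Q)\ge5w(Q)$, split it.
2. Find a basic optimal solution of the following program, with one variable for each knot of each arm:
$$\max\ \sum_{i,d}I_i(d)\,y_{i,d}\quad\text{subject to (3) and}\quad 0\le y_{i,d}\le n_i(d)+m.\tag{4}$$
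3. Set all entries smaller than $m$ to zero. Schedule the resulting plan $y$ and run it.
4. For each $(i,d)$, record the first $\lfloor y_{i,d}\rfloor$ observations of arm $i$ at delay $d$ in this phase, or all of them if there are fewer.

---

The upper bounds in (4) keep the learner from spending a whole phase on a knot it has barely tried. We call a knot *saturated* in a phase if its variable attains this bound.

### 4.2. Theoretical Guarantee

Let $\mathcal E$ be the event that every phase samples its plan and that $|\bar R_i(d)-R_i(d)|\le w_i(d)$ holds at all times for all $i$ and $d$.

**Lemma 3 (Optimism between Knots).** *On $\mathcal E$, let $Q$ be a leaf of arm $i$ after Step 1. If an affine function $\ell$ satisfies $\ell\ge I_i$ on the stencil of $Q$, then $\ell\ge R_i$ on the stencil and at every integer in $Q$.*

A single index need not bound the rewards near its knot. Lemma 3 says that the four indices do so jointly against affine functions. This suffices because the dual of (4) prices each arm's delays by an affine function. The program itself then decides which arms speed up when others slow down.

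To measure the cost of refinement, let $V$ be the value of (1) restricted to $d\le2\phi$. Fix an optimal dual solution $\lambda,g_1,\ldots,g_N\ge0$. Then
$$V=\lambda K+\sum_i g_i,\qquad \Delta_i(d):=\lambda+g_id-R_i(d)\ge0\quad(1\le d\le2\phi).$$
Let $Y_{i,d}$ be the sum over all phases of the planned amounts $y_{i,d}$ after Step 3.

**Lemma 4 (Cost of Refinement).** *Fix a constant $A\ge1$. On $\mathcal E$, every arm $i$ satisfies*
$$A\sum_d\sqrt{LY_{i,d}}\ \le\ \frac12\sum_dY_{i,d}\Delta_i(d)+O(L^2)\sqrt{\sum\nolimits_dY_{i,d}},$$
*where the implied constant depends only on $A$.*

The left side is the usual cost of treating every knot as a separate arm. Summed over the arms, the first term on the right is at most half the regret of the plans. The second is, up to logarithms, the cost of one stationary arm.

**Theorem 1.** *Under Assumptions 1 and 2, there is a policy, running in expected time polynomial in $N$ and $T$, whose expected reward is at least*
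$$\mathrm{UB}\cdot T-O\Big(\big(\sqrt{NKT}+T\big)\log^2(2NT)\Big).$$
*For $K\ge10L^2$, it is Algorithm 1 with the additive scheduler.*

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with the multiplicative scheduler has expected reward at least*
$$\rho_K\,\mathrm{UB}\cdot T-O\big(\sqrt{NKT}\log^2(2NT)\big).$$

Two remarks are in order. First, the ratios $\gamma_K$ and $\rho_K$ can give up a reward of order $\sqrt K$ in every period. Theorem 1 reduces this to a polylogarithmic amount, so it is most useful for large $K$. Second, Theorem 2 is meaningful for every $K$. Since
$$1-\rho_K\le\frac1{\sqrt{2\pi K}}<\frac1{\sqrt K+1}\le1-\gamma_K,$$
it gives the rate that Simchi-Levi et al. (2021) asked for, against a stronger benchmark than theirs.

## 5. Tightness of the Guarantees

**Proposition 1.** *Let $K\le N/4$ and $T\ge N/K$.*

*(a) Every policy earns at most $\mathrm{OPT}-\sqrt{NKT}/20$ in expectation on some instance with stationary arms.*

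*(b) Some instance satisfying Assumptions 1 and 2 has $\mathrm{OPT}\le\mathrm{UB}\cdot T-\lfloor T/6\rfloor/3$.*

Since $T\le\sqrt{NKT}$ when $T\le NK$, Theorem 1 and Proposition 1 give the following.

**Corollary 1.** *Let $K\le N/4$ and $T\ge N/K$. Under Assumptions 1 and 2, the minimax loss against $\mathrm{UB}\cdot T$ is $\widetilde\Theta(\sqrt{NKT}+T)$. If also $T\le NK$, the minimax regret against $\mathrm{OPT}$ is $\widetilde\Theta(\sqrt{NKT})$. Both rates are attained in polynomial time.*

The shape assumption cannot be relaxed to allow a second peak. Call $R_i$ *two-peaked* if its sequence of increments is a concatenation of two unimodal sequences.

**Proposition 2.** *Let $D\ge4$ be an integer, and set $K=(48D)^2$, $N=KD$ and $T=D^4$. For every policy there is a two-peaked instance satisfying Assumption 1 on which its expected reward is at most*
$$\gamma_K\mathrm{UB}\cdot T-\frac{\sqrt D}{96}\big(\sqrt{NKT}+T\big).$$

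Here $\sqrt D$ is a positive power of $NT$ up to a constant, so neither theorem extends to this class.

## 6. Conclusion

For S-shaped recovery, learning how long to rest each arm costs only logarithmic factors more than learning which arms are good. The remaining loss against the fluid bound is a polylogarithmic number of pulls per period.

Some questions remain. For $T>NK$, we have determined the loss against the fluid bound but not the regret against $\mathrm{OPT}$. Our constants are large and have not been tuned or tested numerically. Our schedules are also not purely periodic, and it would be useful to know whether the same rates hold when they must be.

# Proofs of Statements

## EC.1. Proofs for Section 3

**Proof of Lemma 1.**

*Step 1: Forming jobs.* Let $y'=(1-5L^2/K)y$. Then $y'\ge y/2$ and $\mathrm{val}(y')\ge\mathrm{val}(y)-5L^2\phi$. Expand $\lfloor d\,y'_{i,d}\rfloor$ in binary. Each power of two $H$ in the expansion defines a *job* of arm $i$ with delay $d$, length $H$ and load $1/d$. An entry has at most $L$ jobs, and their values of $H/d$ sum to at least $y'_{i,d}-1$. The jobs of one arm have total length at most $\phi$.

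*Step 2: Placing jobs.* The *mean load* of a set of jobs over an interval is the sum of length times load, divided by the length of the interval. Over the whole phase it is at most $K-5L^2$.

We place jobs on dyadic subintervals of the phase recursively. Suppose an interval of length $H$ has received jobs of total length at most $H$ from each arm. Place the jobs of length $H$ on it. Divide the jobs of each remaining arm into two bundles of total length at most $H/2$. To do so, fill the first bundle in decreasing order of length. Since all lengths are powers of two, either it fills exactly or the jobs run out.

Each bundle has mean load at most $1$ over a half of the interval. Go through the arms in turn, giving the heavier bundle to the currently lighter half and the other bundle to the other half. The two mean loads never differ by more than $1$. Hence the load placed on the interval, plus the mean load passed to either half, exceeds the mean load received by at most $1/2$.

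At the end, the jobs of each arm occupy disjoint intervals. The jobs covering any one period have total load at most $K-5L^2+L$.

*Step 3: Serving one interval.* Discard jobs of length $1$. Fix a dyadic interval of length $H\ge2$ and consider the jobs placed on it. For each $d$, form as many groups of $d$ jobs of delay $d$ as possible, and serve each group in rotation on one slot. Fewer than $d$ jobs of each delay $d$ remain. Let $\mu$ be the total load of the remaining jobs, and reserve $c=\lceil\mu\rceil+3L$ slots for them.

Divide the remaining jobs greedily into two sets whose loads differ by at most $1$. In the first half of the interval one set is *rigid* and the other is *flexible*. In the second half the roles are reversed. Within a half, a rigid job requests a pull every $d$ periods and a flexible job every $d+1$ periods. The offsets are independent and uniform.

In each period, first serve the rigid requests and those held from the previous period. Then serve new flexible requests while slots remain, and hold the rest. Requests still held at the end of the half are discarded. Say that the procedure *fails* if the rigid and held requests in some period number more than $c$.

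Suppose the first failure is in period $t$. Going back to the last time no request was held gives an integer $k\ge0$ with $X>(k+1)c$. Here $X$ counts the rigid requests in period $t$ and all requests in the preceding $k$ periods.

For fixed $t$ and $k$, each job contributes to $X$ its number of requests in a fixed interval. This is a non-negative constant plus a Bernoulli variable, independently across jobs. Therefore
$$\mathbb EX\le k\mu+\frac{\mu+1}2,\qquad \operatorname{Var}X\le\mathbb EX\le(k+1)\mu.$$
A failure thus requires $X-\mathbb EX\ge x:=\mu/2+2(k+1)L$. We have $x^2\ge4(k+1)\mu L$ and $x\ge2L$, so Bernstein's inequality gives
$$\mathbb P(X-\mathbb EX\ge x)\le\exp\Big(-\frac{x^2}{2\operatorname{Var}X+2x/3}\Big)\le e^{-L}.$$
The failure probability in a half is at most $\phi^2e^{-L}\le1/2$. Failure can be checked before the phase starts, so we redraw the offsets until there is none.

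*Step 4: Accounting.* A period lies in at most $L$ dyadic intervals. The number of slots used is therefore at most
$$K-5L^2+L+L(3L+1)\le K.$$

Within a half, consecutive pulls of a flexible job are at least $d$ apart. Allowing for rounding, the first pull and a discarded request in each half, an ungrouped job has at least $H/d-H/d^2-6$ pulls at delay at least $d$. A grouped job has at least $H/d-2$ such pulls. By monotonicity, each earns at least $R_i(d)$.

On one interval, the sum of $1/d^2$ over ungrouped jobs is at most $\sum_{d\le2\phi}1/d=O(L)$. The lengths of all dyadic intervals sum to at most $L\phi$, and there are at most $L|y|$ jobs. This proves the reward bound.

Finally, the longest job of a nonzero entry has length at least $d\,y_{i,d}/4$. It is served with exact period $d$ during at least one half of its interval. This gives at least $y_{i,d}/8-2\ge y_{i,d}/16$ pulls at delay exactly $d$. $\square$

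**Proof of Lemma 2.** We use the following result of Kashaev and Santiago (2023). Suppose arm $i$ makes a request with probability $p_i$, independently across arms, and $\sum_ip_i\le K$. Then an explicit, efficiently implementable random rule accepts at most $K$ requests and accepts arm $i$ with probability at least $\rho_K$, conditional on its request.

Let $J$ be the power of two in $[128L,256L)$. If $y\ne0$, then $\phi\ge m>J$, so we can divide the phase into $J$ equal rounds. In each round, arm $i$ lays out $\lfloor y_{i,d}/J\rfloor$ consecutive blocks of length $d$, for each $d$, on a cycle of length $\phi/J$. The blocks fit by (3). The arm requests a pull at the end of each block and rotates its cycle uniformly at random. Rotations are independent across arms and rounds.

In each period, the requests are independent across arms and their probabilities sum to at most $K$. Apply the acceptance rule with fresh randomness. Given an arm's own rotation, each of its requests is accepted with probability at least $\rho_K$.

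Except for the arm's first request in a round, a request ending a block of length $d$ has delay at least $d$. Hence an entry contributes at least $\rho_KR_i(d)y_{i,d}-2J$ in expectation. This proves the reward bound.

Fix a nonzero entry. In each round, its blocks supply between $y_{i,d}/J-3$ and $y_{i,d}/J$ pairs of consecutive requests exactly $d$ apart. Both requests of a pair are accepted with probability at least $2\rho_K-1\ge1-2/e>1/4$. Since $y_{i,d}\ge6J$, the number of accepted pairs in a round has mean at least $y_{i,d}/(8J)$. The rounds are independent. By Hoeffding's inequality, the total is below $y_{i,d}/16$ with probability at most $e^{-J/128}\le e^{-L}$. A union bound completes the proof. $\square$

## EC.2. Proofs for Section 4

We use two observations. On $\mathcal E$ we have $|\bar\nu(Q)-\nu(Q)|\le4w(Q)$. Hence a leaf of length at least $2$ has $\nu(Q)<9w(Q)$ after Step 1. When a cell is split, $\nu(Q)\ge w(Q)$, and $w(Q)<1$ because $\bar\nu(Q)\le2$. Also $\nu(Q)\le1$ by Assumption 1. Thus every split cell satisfies
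$$T^{-1/2}\le\nu(Q)\le1,\qquad Y_{i,s}\ge n_i(s)\ge L/\nu(Q)^2\quad\text{for each stencil point }s.\tag{5}$$

Next, let $u_0,u_1,u_2,u_3,v\ge0$ satisfy $u_{j-1}+u_{j+1}-2u_j\le v$ for $j=1,2$. Then $u_0,u_2\le2u_1+v$, and $u_3\le2u_2-u_1+v\le3u_1+3v$. By symmetry,
$$\max_j u_j\le3\min\{u_1,u_2\}+3v.\tag{6}$$

**Proof of Lemma 3.** Put $\sigma=\ell-R_i$, $\sigma_j=\sigma(s_j)$ and $w=w(Q)$. On $\mathcal E$ we have $\sigma_j\ge54w_i(s_j)\ge0$. This proves the claim on the stencil, and hence for cells of length $1$.

For a longer cell, both second differences of $(\sigma_j)$ are at most $9w$, and $\max_j\sigma_j\ge54w$. By (6), $\sigma_1\ge9w$. Therefore
$$2\sigma_2-\sigma_3\ge\sigma_1-9w\ge0.$$

The function $\sigma$ is concave up to $\tau_i$ and convex afterwards. If $\tau_i\ge s_2$, concavity gives $\sigma\ge\min\{\sigma_1,\sigma_2\}\ge0$ on $Q$. Otherwise let $u=\max\{\tau_i,s_1\}$. For $d\in[u,s_2]$, convexity gives
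$$\sigma(d)\ge\sigma_2+\frac{s_2-d}{h}(\sigma_2-\sigma_3)\ge\min\{\sigma_2,\,2\sigma_2-\sigma_3\}\ge0.$$
On $[s_1,u]$, the function $\sigma$ is concave and non-negative at both ends, so it is non-negative there too. $\square$

**Proof of Lemma 4.** Drop the subscript $i$ and write $G=\sum_dY_d\Delta(d)$. Let $B=24A\sqrt L$. For a split cell $Q$, let $\theta(Q)$ be the maximum of $\Delta$ on its stencil. Note that $\nu(Q)$ is the larger of the two second differences of $\Delta$ on the stencil.

A cell with $s_3\le\tau$ has $\nu(Q)\le0$ and is never split. Every split cell is therefore of one of three kinds:

- *crossing*, if $s_0<\tau<s_3$;
- *curved*, if $\tau\le s_0$ and $\nu(Q)\ge\theta(Q)/B$;
- *flat*, if $\tau\le s_0$ and $\nu(Q)<\theta(Q)/B$.

**Claim 1.** *There are $O(BL^2)$ crossing or curved cells.*

There are at most $L$ cell lengths, and at most three crossing cells of each length. Fix a length $h$ and put $e_k=\Delta((k+1)h)-\Delta(kh)$ for $\tau\le kh\le2\phi-h$. This sequence is non-decreasing because $\Delta$ is convex beyond $\tau$.

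A curved cell has an endpoint $kh$ with $e_k-e_{k-1}=\nu(Q)$. Since $0\le\Delta\le\theta(Q)$ on the stencil,
$$|e_{k-1}|,\ |e_k|\le\theta(Q)\le B\nu(Q)\le B.$$
Together with (5), this gives
$$\int_{e_{k-1}}^{e_k}\frac{dx}{|x|+T^{-1/2}}\ge\frac{\nu(Q)}{B\nu(Q)+T^{-1/2}}\ge\frac1{B+1}.$$
The intervals $(e_{k-1},e_k)$ are disjoint, and the integral over $[-B,B]$ equals $2\ln(1+B\sqrt T)=O(L)$. Each $k$ serves at most two cells. Hence there are $O(BL)$ curved cells of length $h$, which proves the claim.

**Claim 2.** *Every knot $p$ created by splitting a flat cell $Q$ has $\Delta(p)\ge\theta(Q)/12$.*

Write $u_j=\Delta(s_j)$, $\nu=\nu(Q)$ and $\theta=\theta(Q)$. By (6), $\min\{u_1,u_2\}\ge\theta/3-\nu$. Let $p$ be the midpoint of $[s_j,s_{j+1}]$. The convex function $\Delta$ lies above the extension of its chord over an adjacent stencil segment. Evaluating that extension at $p$ gives
$$\Delta(p)\ge\frac{u_j+u_{j+1}}2-\frac\nu2\ge\frac\theta6-\nu\ge\frac\theta{12}.$$
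The second inequality holds because $\{j,j+1\}$ contains $1$ or $2$. The third holds because $\nu<\theta/B$ and $B\ge12$. This proves the claim.

Attribute each knot either to a root or to the split that first created it. By Claim 1, roots and crossing or curved cells account for $O(L^{5/2})$ knots. By the Cauchy–Schwarz inequality, these contribute $O(L^{7/4})\sqrt{\sum_dY_d}$ to the left side of the lemma.

For a knot $p$ created by a flat cell $Q$, the arithmetic–geometric mean inequality and Claim 2 give
$$A\sqrt{LY_p}\le\frac{Y_p\Delta(p)}4+\frac{A^2L}{\Delta(p)}\le\frac{Y_p\Delta(p)}4+\frac{12A^2L}{\theta(Q)}.$$
Let $s$ be a stencil point of $Q$ with $\Delta(s)=\theta(Q)$. By (5) and flatness,
$$Y_s\Delta(s)\ge\frac{L\,\theta(Q)}{\nu(Q)^2}\ge\frac{B^2L}{\theta(Q)}.$$
A point belongs to at most four stencils of each length, so
$$\sum_{Q\text{ flat}}\frac L{\theta(Q)}\le\frac{4LG}{B^2}.$$
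Each split creates at most three knots. The knots created by flat cells therefore contribute at most $G/4+144A^2LG/B^2=G/2$. $\square$

**Proof of Theorems 1 and 2.** If $K<10L^2$, Theorem 1 holds for every policy because $\mathrm{UB}\le K$. In the remaining cases we analyze Algorithm 1. Each arm has $O(\phi)$ possible cells and knots, so the running time is as claimed.

Whether an observation is recorded does not depend on its value. Apply the Azuma–Hoeffding inequality to each arm, delay and sample size, and use Lemma 1 or Lemma 2 in each phase. This gives
$$\mathbb P(\mathcal E^c)\le3NT^2e^{-L}\le\frac1{NT}.$$
Steps 1 to 3 below are on $\mathcal E$. Let $y^j$ be the plan of phase $j$, and let $w^j$ be the widths at its start. Define
$$P=\sum_j\big(\phi V-\mathrm{val}(y^j)\big),\qquad W=\sum_j\sum_{i,d}w_i^j(d)\,y^j_{i,d},\qquad G=\sum_{i,d}Y_{i,d}\Delta_i(d).$$
By (3), $\phi V\ge\sum_{i,d}(\lambda+g_id)y^j_{i,d}$ in every phase. Hence
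$$G\le P.\tag{7}$$

*Step 1: Optimism.* For each integer $d\in[2,\phi]$, fix a nested chain of cells containing $d$, from a root down to length $1$, each cell a half of the previous one. For $d=1$, use the single cell $[2,3]$, whose stencil contains $1$. At any time, exactly one cell of the chain is a leaf of arm $i$. Call $(i,d)$ *exposed* in a phase if a stencil point of that leaf is saturated.

Each saturation of a knot $s$ multiplies $n_i(s)+m$ by at least $17/16$, so a knot is saturated $O(L)$ times. A chain has at most $4L$ stencil points. Each pair $(i,d)$ is therefore exposed in $O(L^2)$ phases.

Fix a phase and let $\hat y$ be the solution of (4). Take an optimal dual solution, with multipliers $\lambda',g_i'\ge0$ for the constraints (3). Strong duality gives
$$\sum_{i,d}I_i(d)\hat y_{i,d}\ge\phi\Big(\lambda'K+\sum_ig_i'\Big).$$
By dual feasibility and complementary slackness, $\lambda'+g_i's\ge I_i(s)$ at every unsaturated knot $s$. Lemma 3 then gives $R_i(d)\le\lambda'+g_i'd$ for every unexposed pair with $d\le\phi$.

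Let $x^*$ attain $V$. Since $\phi\sum_{d>\phi}x^*_{i,d}\le1$ for each arm,
$$\phi V\le\sum_{i,d}I_i(d)\hat y_{i,d}+\phi\sum_{(i,d)\text{ exposed}}x^*_{i,d}+N.$$
A basic solution has at most $N+1$ variables strictly between their bounds, and Step 3 of the algorithm deletes only such variables. Moreover, $I_i(d)\le56$ and $I_i(d)\le R_i(d)+56w_i(d)$. Summing over phases and using (2), we obtain
$$P\le56W+O(L^2K\phi)+O(LNT/\phi)=56W+O\big(L^2\sqrt{NKT}\big).\tag{8}$$

*Step 2: Summing the widths.* Fix a knot and a phase in which its planned amount is $y>0$. Put $z=n_i(d)+m$ at the start of the phase. The number $\delta$ of newly recorded observations satisfies $y/16\le\delta\le y\le z$. Also $w_i(d)\le\sqrt{(L+m)/z}$. Hence
$$y\,w_i(d)\le16\sqrt{L+m}\,\frac\delta{\sqrt z}\le48\sqrt{L+m}\,\big(\sqrt{z+\delta}-\sqrt z\big).$$
These bounds telescope, and the final count is at most $Y_{i,d}$. So $56W\le A\sum_{i,d}\sqrt{LY_{i,d}}$ for an absolute constant $A\ge1$. Apply Lemma 4, the Cauchy–Schwarz inequality and $\sum_{i,d}Y_{i,d}\le KT$ to get
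$$56W\le G/2+O\big(L^2\sqrt{NKT}\big).\tag{9}$$

*Step 3: Closing the bound.* Inequalities (7)–(9) give $P\le P/2+O(L^2\sqrt{NKT})$. Thus $P$, $G$ and $W$ are all $O(L^2\sqrt{NKT})$.

A saturated entry has $y=n_i(d)+m$, so $y\,w_i(d)\ge\min\{y,\sqrt{Ly}\}\ge L$. Each plan has at most $N+1$ other nonzero entries. Therefore
$$L\sum_j|y^j|\le W+L(N+1)T/\phi=O\big(L^2\sqrt{NKT}\big).\tag{10}$$
Delays above $2\phi$ contribute at most $N/(2\phi)$ to (1), and the incomplete last phase costs at most $K\phi$. By (2),
$$\sum_j\mathrm{val}(y^j)\ge\mathrm{UB}\cdot T-O\big(L^2\sqrt{NKT}\big).\tag{11}$$

*Step 4: From plans to rewards.* Outside $\mathcal E$ we still have $\sum_j\mathrm{val}(y^j)\ge0$ and $L\sum_j|y^j|\le KT$. Since $KT\cdot\mathbb P(\mathcal E^c)\le1$, both (10) and (11) hold in expectation. Apply Lemma 1 conditionally at the start of each phase and sum to obtain Theorem 1. Applying Lemma 2 instead gives Theorem 2. $\square$

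## EC.3. Proofs for Section 5

The information bounds use Bernoulli rewards, the chain rule for relative entropy, Pinsker's inequality, and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$.

**Proof of Proposition 1.** (a) Let $\epsilon=\frac18\sqrt{N/(KT)}\le\frac18$. In instance $S$, the arms in $S$ have mean $1/2+\epsilon$ and the others have mean $1/2$. Let $M_i$ count the pulls of arm $i$. If $|S|=K$, the regret is at least $\epsilon\sum_{i\in S}(T-\mathbb E_SM_i)$.

Draw a uniform set $S'$ of $K-1$ arms and a uniform arm $i\notin S'$, and put $S=S'\cup\{i\}$. The average of $\mathbb E_{S'}M_i$ is at most $4KT/(3N)\le T/3$. The average relative entropy between the histories under $S'$ and $S$ is at most $5\epsilon^2\cdot4KT/(3N)<1/8$.

By the inequalities of Pinsker and Jensen, the average of $\mathbb E_SM_i/T$ is at most $1/3+1/4$. Given $S$, the arm $i$ is uniform in $S$. The average regret is thus at least $\frac5{12}\epsilon KT\ge\sqrt{NKT}/20$.

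(b) Take $K+1$ arms with $R(d)=\mathbf 1\{d\ge p\}$. Of these, $K-1$ have $p=1$, one has $p=2$ and one has $p=3$. All other arms have reward zero. Then $\mathrm{UB}\ge\sum1/p=K-1/6$.

For each of the $K+1$ arms, mark the $p$ periods ending at each rewarded pull. These windows are disjoint, so each unmarked period lowers the arm's reward by $1/p$ from $T/p$. Suppose six consecutive periods were marked for all $K+1$ arms. Within them, each arm would be pulled throughout one residue class modulo its $p$. By the Chinese remainder theorem, all $K+1$ arms would be pulled in one period, which is infeasible. Hence every block of six periods loses at least $1/3$. $\square$

**Proof of Proposition 2.** Draw $b_1,\ldots,b_N$ independently and uniformly from $\{D,\ldots,2D-1\}$, and set
$$R_i(d)=\frac{\min\{d,3D\}+\mathbf 1\{d=b_i\}}{4D}.$$
These functions are non-decreasing and two-peaked. The solution $x_{i,b_i}=1/b_i$ is feasible in (1), and it is optimal because $b_i$ maximizes $R_i(d)/d$. So
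$$\mathrm{UB}=\sum_i\frac{1+1/b_i}{4D}\le\frac K2.$$
Let $M_i(d)$ count the pulls of arm $i$ at delay $d$. Since $\sum_ddM_i(d)\le T$,
$$\mathrm{UB}\cdot T-\mathbb E[\text{reward}]\ge\frac T{8D^2}\sum_i\Big(1-\mathbb E\,\frac{b_iM_i(b_i)}T\Big).\tag{12}$$

Fix $i$ and the other arms' parameters, and remove the indicator term from $R_i$. In this reference instance, averaging over $b_i$ gives $\mathbb E[b_iM_i(b_i)/T]\le1/D$ and $\mathbb EM_i(b_i)\le T/D^2$. Each pull at delay $b_i$ contributes at most $1/(3D^2)$ to the relative entropy between the reference instance and the true one. The average relative entropy is thus at most $T/(3D^4)=1/3$.

The variable $b_iM_i(b_i)/T$ lies in $[0,1]$, so its average expectation in the true instance is at most $1/4+\sqrt{1/6}<2/3$. By (12), some instance has loss at least $NT/(24D^2)=KD^3/24$ against $\mathrm{UB}\cdot T$.

Taking $a=\lfloor\sqrt K\rfloor$ shows that $1-\gamma_K\le2/\sqrt K$. Hence
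$$(1-\gamma_K)\mathrm{UB}\cdot T\le\sqrt K\,D^4=KD^3/48.$$
The loss against $\gamma_K\mathrm{UB}\cdot T$ is therefore at least $KD^3/48$. Since $\sqrt{NKT}+T\le2KD^{5/2}$, the claim follows. $\square$
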